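# Online Set Cover with Rated Subsets: Repeated Requests and the Price of Determinism

Claude

*Autonomous unpublished manuscript*

**Keywords:** Online Set Cover, Rating, Competitive Analysis, Randomized Rounding, Derandomization, Lower Bounds.

**Abstract:** In the *Online Set Cover with Rated Subsets* problem (OSC-RS), each request is a set of elements that must be covered by purchased subsets. A subset charges a subset cost once, and a rating cost whenever it is used. Markarian (2022) gave a randomized $O(\log d\log n)$-competitive algorithm for inputs in which no element is requested twice. Here $n$ is the number of elements and $d$ bounds the number of subsets containing an element. We improve this theorem in two directions, allowing arbitrary repetitions in both. First, we give a polynomial-time randomized algorithm with ratio $O(\log d\log\Delta)$ against an oblivious adversary, where $\Delta\le n$ is the largest subset size. It loses only a single logarithmic factor on the optimal rating costs. Second, we give a deterministic algorithm, of exponential running time, with ratio $O(\log^2 d\log n)$ for requests of any size. The additional logarithm is essentially necessary: for $\log^2 n\le d\le n$ and unrestricted request size, every deterministic algorithm has ratio $\Omega(\log^2 d\log n/\log\log d)$.

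## 1 INTRODUCTION

A company that works with outside providers pays for them in two ways. It pays once to sign a provider, and it pays again, in money or in reputation, each time that provider handles a job. A job may need several skills, and so several providers. The company has to decide whom to sign before it knows which jobs will come.

Markarian (2022) modeled this situation by adding rating costs to the *Online Set Cover* problem (OSC) of (Alon et al., 2009). She showed that randomized rounding achieves the ratio $O(\log d\log n)$ familiar from OSC. Her analysis assumes that each element arrives once. This is harmless in OSC, where a covered element is free forever. With ratings, a returning element costs money again and may justify a new purchase.

A second question is whether the random choices are needed. In OSC they can be removed without changing the bound, by means of a potential function with one term per element. With ratings, covering every element is not enough. The purchased subsets must contain a *cheap* cover of whichever request comes next, and there are exponentially many candidates.

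In this paper, we remove the assumption on arrivals and sharpen the randomized ratio. We also show that a deterministic polylogarithmic ratio is possible, and that it is provably larger than the randomized one.

## 2 ONLINE SET COVER WITH RATED SUBSETS (OSC-RS)

The algorithm knows in advance a universe $U$ of $n$ elements and a collection $\mathcal S$ of $m$ nonempty subsets. Each $S\in\mathcal S$ has a subset cost $c_S>0$ and a rating cost $r_S\ge0$. Every element lies in at least one and at most $d$ subsets, so $m\le nd$. Every subset has at most $\Delta$ elements.

A request is a nonempty set $R\subseteq U$ of at most $k$ elements, and different requests may overlap. When $R$ arrives, the algorithm may purchase subsets, paying their subset costs. It then assigns to $R$ purchased subsets that cover it, paying their rating costs.

We put $\kappa=\min\{k,\Delta\}$ and assume $n,d,k,\Delta\ge2$. We write $y(S)=\sum_{e\in S}y_e$, $x(\mathcal T)=\sum_{S\in\mathcal T}x_S$, $c\cdot x=\sum_Sc_Sx_S$ and $a^+=\max\{a,0\}$. The symbol $\log$ has base 2.

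### 2.1 Our Contribution

We give two algorithms and a lower bound. As in (Markarian, 2022), an algorithm is $\alpha$-competitive if its cost on every input is at most $\alpha$ times the offline optimum, with no additive constant. For randomized algorithms we take the expected cost, on an input fixed in advance.

Our upper bounds treat the two kinds of cost separately. Throughout, $\mathrm{Sub}^*$ and $\mathrm{Rat}^*$ denote the total subset cost and total rating cost of an arbitrary fixed offline solution.

### 2.2 Relationships with Other Problems

OSC is the case $k=1$ with zero ratings. It admits the deterministic ratio $O(\log d\log n)$ (Alon et al., 2009; Buchbinder and Naor, 2009) and the randomized ratio $O(\log d\log\Delta)$ (Gupta and Nagarajan, 2014). Randomized algorithms need the ratio $\Omega(\log m\log n)$ in polynomial time, under a complexity assumption (Korman, 2005). Levin (2026) proved this bound unconditionally up to doubly logarithmic factors, in the model where incidences are revealed online.

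The case $k=1$ with ratings is a special case of *Non-metric Online Facility Location* (Alon et al., 2006). There, Bienkowski et al. (2021) gave a nearly optimal deterministic algorithm, and Borst et al. (2025) reached the deterministic ratio $O(\log m\log n)$. Borst and Venzin (2025) handled repeated elements in prize-collecting set cover. These algorithms serve one element at a time. Applied to OSC-RS, they can pay for the same rating $\kappa$ times in one request.

Bhawalkar et al. (2014) studied requests that are sets of elements, with capacities on the subsets, and gave randomized bicriteria algorithms. We know of no earlier deterministic polylogarithmic ratio for OSC-RS with large requests, and of no lower bound beyond those inherited from OSC.

### 2.3 Competitive Ratio

We prove the following.

- **Randomized, in polynomial time (Theorem 1).** The expected cost is at most $O(\log d\log\Delta)\,\mathrm{Sub}^*+O(\log\kappa)\,\mathrm{Rat}^*$. This implies the theorem of (Markarian, 2022).
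- **Deterministic, in exponential time (Theorem 2).** The cost is at most $O(\log^2d\log n)\,\mathrm{Sub}^*+O(\log\kappa)\,\mathrm{Rat}^*$.
- **Deterministic lower bound (Theorem 3).** For $\log^2n\le d\le n$ and unrestricted $k$, the ratio is $\Omega(\log^2d\log n/\log\log d)$. This holds even with uniform costs and no repeated elements.

In this range, the deterministic ratio is therefore known up to a factor $O(\log\log d)$. For $d=n$, randomized algorithms achieve $O(\log^2n)$, while deterministic ones need $\Omega(\log^3n/\log\log n)$.

### 2.4 Algorithmic Techniques

Both algorithms round the same fractional solution. It is computed by a piecewise linear version of the regularization method of (Buchbinder et al., 2014). We rescale the subset costs to balance the two losses, as is done in (Borst et al., 2025). The randomized algorithm uses threshold rounding with repairs. Its new ingredient is a repair rule whose cost does not grow with the number of requests.

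The deterministic algorithm uses a potential function in the style of (Alon et al., 2009). Its terms correspond to short descriptions of the *dual solutions* that could certify that a request is expensive. We obtain the descriptions by recording the mistakes of a Winnow-type learner (Littlestone, 1988). Such use of mistake bounds is known in learning theory (Zhang, 2002; Ben-David et al., 2009). The additional point here is that a single mistake budget pays for all scales of a dual solution at once.

The lower bound rests on a new linear-algebraic gadget. Its extra logarithm is analogous to the one in lower bounds for $\varepsilon$-nets (Komlós et al., 1992). We amplify the gadget along a binary tree, following (Korman, 2005; Levin, 2026). We keep the number of subsets small with a hitting set for combinatorial rectangles (Linial et al., 1997).

## 3 TRANSFORMATION INTO A FRACTIONAL INSTANCE

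Fix a parameter $\lambda>0$ and let $h=\lceil\log(d+1)\rceil$. Each subset has a *credit* $b_S$ and a *fractional purchase* $x_S$. We also keep a total $Y$. All of these start at 0.

When $R$ arrives, we split each subset into $h$ layers. Layer $i$ of $S$ has the price
$$p_{S,i}=r_S+(i\lambda c_S-b_S)^+ .$$
Its capacity is $2^{i-1}/d$ if $i<h$, and is unlimited if $i=h$. Writing $z_S=\sum_i z_{S,i}$, we solve the linear program
$$\min\sum_{S,i}p_{S,i}z_{S,i}\quad\text{subject to}\quad\sum_{S\ni e}z_S\ge1\quad(e\in R),$$
with each $z_{S,i}$ between 0 and its capacity. We take an optimal solution with all $z_S\le1$, which exists by truncation.

Let $y_e\ge0$ be optimal dual multipliers of the covering constraints, with $y_e=0$ outside $R$. Put $\beta_S=(y(S)-r_S)^+$ and update
$$b_S\leftarrow b_S+\beta_S,\qquad x_S\leftarrow\max\{x_S,z_S\},\qquad Y\leftarrow Y+y(R).$$
Thus $x$ never decreases, and $z\le x$ is a fractional cover of $R$. We write $z^t$ for the cover of the $t$-th request.

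**Lemma 1.** *After every request:*

1. $\sum_t r\cdot z^t\le Y$ *and* $c\cdot x\le3Y/\lambda$;
2. $x_S>0$ *implies* $c_S\le Y/\lambda$;
3. $Y\le\mathrm{Rat}^*+\lambda h\,\mathrm{Sub}^*$.

*Proof.* Consider one request. Let $b'_S=b_S+\beta_S$ and $u_S=b'_S/(\lambda c_S)$. The last layer is unlimited, so dual feasibility gives $y(S)\le p_{S,h}$. By induction, $b'_S\le h\lambda c_S$.

By complementary slackness, a used layer has price at most $y(S)$, and a layer of price below $y(S)$ is full. This has two consequences.

(a) If layer $i$ of $S$ is used, then $y(S)=r_S+\beta_S$ and $u_S\ge i$. Hence $z_S\le(2^{u_S}-1)/d$. For $i=h$ this uses $z_S\le1$.

(b) If $\beta_S>0$, then every layer $i<u_S$ is full. Hence $z_S+1/d\ge2^{u_S-1}/d$.

Complementary slackness and (a) also give
$$y(R)=\sum_Sz_S\,y(S)=r\cdot z+\beta\cdot z .$$
Summing over the requests proves the first half of item 1.

For the second half, let $F=\sum_S\lambda c_S\,(2^{b_S/(\lambda c_S)}-1)/d$. By (a), $\lambda\,c\cdot x\le F$ at all times. By convexity and (b), one request increases $F$ by at most
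$$\ln2\sum_S\beta_S\frac{2^{u_S}}d\le2\ln2\sum_S\beta_S\Big(z_S+\frac1d\Big)\le3y(R).$$
Here we used $\beta\cdot z\le y(R)$ and $\sum_S\beta_S\le d\,y(R)$. So $F\le3Y$.

If $x_S>0$, then (a) gives $\lambda c_S\le b_S$. Also $b_S\le Y$, because $\beta_S\le y(R)$ in every step. This proves item 2.

Finally, $y(R)\le\sum(r_S+\beta_S)$, where the sum is over the subsets that the offline solution assigns to $R$. Summing over the requests and using $b_S\le h\lambda c_S$ proves item 3. □

## 4 ONLINE ALGORITHMS

On each request, both algorithms first perform the update of Section 3. They then run two phases.

### 4.1 The Randomized Algorithm

Let $\ell=\lceil\ln\kappa\rceil$ and $L=4\lceil\ln\Delta\rceil$, so that $\ell\le L$. Each subset draws an independent uniform threshold $\xi_S\in(0,1]$, once. Each element has a *bar* $\sigma_e$, initially $\infty$. For a number $\tau$, define
$$\mathcal S_e^{\le\tau}=\{S\ni e:r_S\le\tau\},\qquad\mathcal S_e^{<\tau}=\{S\ni e:r_S<\tau\}.$$

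**Phase 1.** Purchase every subset with $\xi_S\le Lx_S$. Assign to $R$ every subset with $\xi_S\le\ell z_S$.

**Phase 2.** For each $e\in R$, do the following.

- If $x(\mathcal S_e^{<\sigma_e})\ge1/2$, *reset* $\sigma_e$ to the least $\tau$ with $x(\mathcal S_e^{\le\tau})\ge1/4$. If no member of the new family $\mathcal S_e^{\le\sigma_e}$ has been purchased, purchase its member of least subset cost.
- If $e$ is not covered by the subsets assigned so far, assign a purchased member of $\mathcal S_e^{\le\sigma_e}$.

The first request containing $e$ causes a reset, so the last step is always possible.

### 4.2 The Deterministic Algorithm

**Preprocessing.** Let $J=\lceil\log4n\rceil$ and $\theta_j=2^{-j}$. We describe a random experiment, the *scan*, which produces families $\mathcal C_1,\dots,\mathcal C_J\subseteq\mathcal S$. The algorithm uses only the probabilities of its outcomes, and tosses no coins.

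The scan keeps positive weights $v_e$, initially $1/n$, and makes $J$ passes. Pass $j$ first rescales $v$ so that $v(U)=1$, and then visits the subsets in a fixed order. On visiting $S$, let $u$ be the current value of $v(S)$. Call $S$ *high* if $u\ge\theta_j/4$, and *low* otherwise. The scan *corrects* $S$ with probability $\min\{1/2,\ u/(d\theta_j)\}$.

- An uncorrected subset is put in $\mathcal C_j$ exactly when it is high.
- A corrected low subset is put in $\mathcal C_j$, and the weights of its elements are multiplied by $\theta_j/u$.
- A corrected high subset is left out of $\mathcal C_j$, and the weights of its elements are halved.

Let $\pi_j$ be the distribution of $\mathcal C_j$. Sort $\mathcal S$ by nondecreasing rating cost. Define a distribution $\pi$ on subfamilies of $\mathcal S$ as follows: choose $j\in\{1,\dots,J\}$ and $i\in\{0,\dots,m\}$ uniformly, draw a family from $\pi_j$, and intersect it with the first $i$ subsets. Set
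$$E=4J+38\ln(4d)\ln n,\qquad L=8\big(E+\ln(2J(m+1))\big).$$
Since $m\le nd$, we have $L=O(\log d\log n)$.

**Phase 1.** Epoch $i\in\mathbb Z$ consists of the requests after whose update $2^{i-1}<Y\le2^i$. At the start of the epoch, set $\Gamma=2^i/\lambda$, $\mathcal A=\emptyset$ and $\bar x=0$. Define
$$\Phi=\sum_{\mathcal T:\ \mathcal T\cap\mathcal A=\emptyset}\pi(\mathcal T)\,e^{L\bar x(\mathcal T)}+\exp\Big(\frac{c(\mathcal A)-2L\,c\cdot\bar x}{\Gamma}\Big).$$
On each request, raise the coordinates with $\bar x_S<x_S$ to $x_S$, one at a time. After raising coordinate $S$, add $S$ to $\mathcal A$ if this makes $\Phi$ smaller. A subset added to $\mathcal A$ is purchased, unless it is already owned.

**Phase 2.** Cover $R$ with members of $\mathcal A$ by the greedy set cover algorithm, using the rating costs.

## 5 COMPETITIVE ANALYSIS

### 5.1 The Randomized Algorithm

The vectors $x$ and $z^t$, the bars and the reset times do not depend on the thresholds. We use the following fact twice.

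**Observation 1.** *For fixed $a_S\ge0$ and a fixed family $\mathcal T$, the probability that $\xi_S>a_S$ for all $S\in\mathcal T$ is at most $e^{-a(\mathcal T)}$.*

**Phase 1 - Analysis.** The expected subset cost of this phase is at most $L\,c\cdot x$ in total. Its expected rating cost is at most $\ell\,r\cdot z$ for each request.

**Phase 2 - Analysis.**

**Lemma 2.** *The expected rating cost of Phase 2 is at most $2\,r\cdot z$ for each request. Its expected subset cost is at most $8\,c\cdot x$ in total.*

*Proof.* For $e\in R$, let $\rho_e=\sum_{S\ni e}r_Sz_S$. After the first step of Phase 2 we have $x(\mathcal S_e^{<\sigma_e})<1/2$. Since $z\le x$ covers $e$, the subsets $S\ni e$ with $r_S\ge\sigma_e$ carry $z$-mass more than $1/2$. Hence $\sigma_e\le2\rho_e$.

By Observation 1, Phase 1 leaves $e$ uncovered with probability at most $1/\kappa$. The expected rating cost is therefore at most
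$$\frac2\kappa\sum_{e\in R}\rho_e\le2\,r\cdot z .$$

For the subset costs, fix $e$. Let $\tau_1,\tau_2,\dots$ be the values given to $\sigma_e$ by its resets, and let $f_i$ be the least subset cost in $\mathcal S_e^{\le\tau_i}$. By Observation 1, reset $i$ causes a purchase with probability at most $e^{-L/4}\le1/\Delta$. That purchase costs $f_i$.

Let $M_e=\sum_{S\ni e}c_Sx_S$. The mass $x(\mathcal S_e^{<\tau_i})$ is below $1/4$ at reset $i$, and at least $1/2$ at reset $i+1$. So $M_e$ grows by at least $f_i/4$ between these two resets. At the last reset $i$ we have $x(\mathcal S_e^{\le\tau_i})\ge1/4$, so $M_e\ge f_i/4$. Hence $\sum_if_i\le8M_e$, with the final value of $M_e$. Since $\sum_eM_e\le\Delta\,c\cdot x$, the claim follows. □

By Lemmas 1 and 2, the expected total cost is at most $\big(3(L+8)/\lambda+\ell+2\big)Y$. Choose $\lambda=3(L+8)/(\varepsilon(\ell+2))$ for a rational $\varepsilon\in(0,1]$. The bound becomes $(1+\varepsilon)(\ell+2)Y$, and item 3 of Lemma 1 gives the following theorem.

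**Theorem 1.** *For every fixed $\varepsilon\in(0,1]$, there is a polynomial-time randomized algorithm for OSC-RS whose expected cost on every request sequence is at most*
$$O(\varepsilon^{-1}\log d\log\Delta)\,\mathrm{Sub}^*+(1+\varepsilon)(\ln\kappa+3)\,\mathrm{Rat}^* .$$
*In particular, it is $O(\log d\log\Delta)$-competitive.*

With negligible subset costs, a single request is an offline set cover instance. So the coefficient of $\mathrm{Rat}^*$ cannot be lowered to $(1-\varepsilon)\ln\kappa$ in polynomial time, unless $NP\subseteq BPP$ (Dinur and Steurer, 2014).

### 5.2 The Deterministic Algorithm

**Preprocessing - Analysis.** We first show that the scan approximates all level sets of any weighting of $U$ with sufficiently large probability.

**Lemma 3.** *For every probability vector $w$ on $U$, there are families $\mathcal C_1,\dots,\mathcal C_J$ such that*
$$\{S:w(S)\ge\theta_j\}\subseteq\mathcal C_j\subseteq\{S:w(S)>\theta_j/16\}\quad\text{for all }j,$$
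*and*
$$\sum_{j=1}^J\theta_j\ln\frac1{\pi_j(\mathcal C_j)}\le E .$$

*Proof.* Consider the run of the scan that corrects $S$ in pass $j$ exactly in two cases: $S$ is low and $w(S)\ge\theta_j$, or $S$ is high and $w(S)\le\theta_j/16$. Its families satisfy the inclusions. It remains to bound the probability of this run. Define the *length* of a decision as $\ln(1/p)$, where $p$ is its conditional probability.

Let $\Psi=\sum_e(v_e-w_e\ln v_e)$. Initially $\Psi=1+\ln n$. Each summand is at least $w_e$, so always $\Psi\ge1$. Rescaling to $v(U)=1$ minimizes $\Psi$ over the multiples of $v$, and so does not increase it. Multiplying the weights in $S$ by $\gamma$ decreases $\Psi$ by
$$\delta=w(S)\ln\gamma-(\gamma-1)u .$$

Consider pass $j$, and write $\theta=\theta_j$.

*Low corrections.* Here $\gamma=\theta/u>4$, so $\ln\gamma>4/3$. Therefore
$$\delta\ge\theta(\ln\gamma-1)\ge\tfrac14\theta\ln\gamma\ge\theta/3 .$$
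The length of the decision is $\ln(d\gamma)\le4(1+\ln d)\,\delta/\theta$. The total weight grows by less than $\theta\le3\delta$.

*High corrections.* Here $\delta\ge u/2-w(S)\ge\theta/16$. The length is at most $\ln(4d)\le16\ln(4d)\,\delta/\theta$.

*Uncorrected subsets.* Let $\delta_j$ be the total decrease of $\Psi$ due to the corrections of pass $j$. Leaving $S$ uncorrected has length at most $2u/(d\theta)$. Let $\hat v_e$ be the largest weight of $e$ during the pass, after the rescaling. Only low corrections increase weights, so $\sum_e\hat v_e\le1+3\delta_j$. Each element lies in at most $d$ subsets, so the values $u$ of the pass sum to at most $d(1+3\delta_j)$. These decisions thus have total length at most $(2+6\delta_j)/\theta$.

Since $\ln(4d)>2$, the total length $\Lambda_j$ of pass $j$ satisfies
$$\theta_j\Lambda_j\le2+19\ln(4d)\,\delta_j .$$
Moreover $\sum_j\delta_j\le\ln n$. The first $j$ passes determine $\mathcal C_j$, so $\ln(1/\pi_j(\mathcal C_j))\le\sum_{i\le j}\Lambda_i$. We conclude that
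$$\sum_j\theta_j\ln\frac1{\pi_j(\mathcal C_j)}\le\sum_i\Lambda_i\sum_{j\ge i}\theta_j\le2\sum_i\theta_i\Lambda_i\le E.\qquad\square$$

**Phase 1 - Analysis.**

**Lemma 4.** *After Phase 1, every family $\mathcal T$ disjoint from $\mathcal A$ satisfies $L\,x(\mathcal T)\le\ln(2/\pi(\mathcal T))$. The total subset cost is at most $28LY/\lambda$.*

*Proof.* At the start of an epoch, $\Phi=2$. We show that $\Phi$ does not increase when $\bar x_S$ is raised by $\eta$ and the decision on $S$ is made. This is clear if $S$ is already in $\mathcal A$.

Otherwise, imagine adding $S$ with probability $1-e^{-L\eta}$. The first sum in $\Phi$ keeps its value in expectation. By item 2 of Lemma 1, $a=c_S/\Gamma$ is at most 1, so $e^a-1\le2a$. The second term is therefore multiplied in expectation by
$$e^{-2L\eta a}\big(1+(1-e^{-L\eta})(e^a-1)\big)\le e^{-2L\eta a}(1+2L\eta a)\le1 .$$
So the better of the two decisions does not increase $\Phi$.

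Hence each term of $\Phi$ is at most 2. The terms of the first sum give the first claim. The last term, together with $c\cdot x\le3\Gamma$, gives
$$c(\mathcal A)\le2L\,c\cdot x+\Gamma\le7L\Gamma .$$
The values $\Gamma$ of different epochs are distinct terms of a geometric sequence with ratio 2, and the last is at most $2Y/\lambda$. Summing gives the second claim. □

**Phase 2 - Analysis.** We use the following result of Chvátal (1979). If all subsets have at most $\kappa$ elements, the greedy cover costs at most $1+\ln\kappa$ times the optimal fractional cover.

**Lemma 5.** *The family $\mathcal A$ covers $R$, and Phase 2 pays at most $64(1+\ln\kappa)\,r\cdot z$.*

*Proof.* Let $y\ge0$ be any vector supported on $R$ with $y(S)\le r_S$ for all $S\in\mathcal A$. We show that $W=y(R)$ is at most $64\,r\cdot z$. By LP duality, $\mathcal A$ then contains a fractional cover of $R$ of at most this rating cost, and Chvátal's bound finishes the proof.

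Assume $W>0$ and apply Lemma 3 to $w=y/W$. Let
$$\mathcal T_j=\{S\in\mathcal C_j:r_S\le W\theta_j/16\}.$$
Every $S\in\mathcal T_j$ has $y(S)>W\theta_j/16\ge r_S$, so $\mathcal T_j$ is disjoint from $\mathcal A$. By construction, $\pi(\mathcal T_j)\ge\pi_j(\mathcal C_j)/(J(m+1))$. Lemmas 3 and 4 give
$$\sum_j2\theta_j\,x(\mathcal T_j)\le\frac2L\big(E+\ln(2J(m+1))\big)=\frac14. \tag{1}$$

For a subset with $w(S)\ge\theta_J$, let its *level* be the least $j\ge1$ with $w(S)\ge\theta_j$. A subset of level $j$ lies in $\mathcal C_j$ and has $w(S)\le2\theta_j$. If it is not in $\mathcal T_j$, then $r_S>W\theta_j/16$, and so $w(S)\le32r_S/W$.

The elements with $w_e\ge\theta_J$ have total weight at least $1-n\theta_J\ge3/4$. They are fractionally covered by $z$, and every subset containing one of them has a level. Using $z\le x$ and (1), we obtain
$$\frac34\le\sum_{S:\,w(S)\ge\theta_J}z_S\,w(S)\le\sum_j2\theta_j\,x(\mathcal T_j)+\frac{32\,r\cdot z}W\le\frac14+\frac{32\,r\cdot z}W .$$
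Hence $W\le64\,r\cdot z$. □

Choose $\lambda=L/(1+\ln\kappa)$. By Lemmas 1, 4 and 5, the total cost is at most
$$92(1+\ln\kappa)Y\le92Lh\,\mathrm{Sub}^*+92(1+\ln\kappa)\,\mathrm{Rat}^* .$$

**Theorem 2.** *There is a deterministic algorithm for OSC-RS whose cost on every request sequence is at most*
$$O(\log^2d\log n)\,\mathrm{Sub}^*+O(\log\kappa)\,\mathrm{Rat}^* .$$
*In particular, it is $O(\log^2d\log n)$-competitive. It evaluates a potential with exponentially many terms.*

## 6 LOWER BOUND

### 6.1 The Gadget

Let $f$ be a positive multiple of 4, let $q=2^f$, and let $s,D$ be positive integers with $q\ge20s$. Put
$$K=q^s,\qquad Q=q^D,\qquad B=sDf/4 .$$
Then
$$16^B=q^{sD}\qquad\text{and}\qquad e^{40B/q}\le e^{Df/2}\le Q. \tag{2}$$
Let $P=[B]\times[K]$ be a grid of *points*, with $B$ rows of $K$ points each. Given $A\subseteq P$, call a row *open* if at most $K/2$ of its points are in $A$.

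A *labeling* gives each point $p$ two vectors, $a_p\in\mathbb F_q^s$ and $a'_p\in\mathbb F_q^D$. A matrix $M\in\mathbb F_q^{s\times D}$ *selects* $p$ if $a_p=Ma'_p$. It is *good for $A$* if it selects no point of $A$, and at least one point in every open row.

**Lemma 6.** *There is a list of $2BKQ$ labelings such that, for every $A\subseteq P$, some labeling in the list has a matrix that is good for $A$.*

*Proof.* Fix $A$. In each open row, fix a set of $K/2$ points outside $A$, called its *target*. Draw all labels independently and uniformly. Let $\mathcal E_M$ be the event that $M$ selects no point of $A$ and some point of every target. Let $N$ count the matrices for which $\mathcal E_M$ occurs.

A fixed $M$ selects the points independently, each with probability $1/K$. It hits a target with probability $\alpha=1-(1-1/K)^{K/2}\ge1/3$, and avoids $A$ with probability at least $(1-1/K)^{BK}\ge4^{-B}$. So $\mu=\Pr[\mathcal E_M]\ge12^{-B}$. By (2), $\mathbb E N=q^{sD}\mu\ge1$.

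Now let $M\ne M'$. Both select $p$ only if $(M-M')a'_p=0$ and $a_p=Ma'_p$. This has probability $\eta\le1/(qK)$. Neither selects $p$ with probability
$$1-2/K+\eta\le(1-1/K)^2(1+4\eta).$$
So both matrices avoid $A$ with probability at most $(1-1/K)^{2|A|}e^{4B/q}$. Both miss a given target with probability at most $(1-\alpha)^2e^{2/q}\le(1-\alpha)^2+4/q$. By inclusion and exclusion, both hit it with probability at most
$$\alpha^2+4/q\le\alpha^2e^{36/q}.$$
The set $A$ and the targets are disjoint, so these probabilities multiply. By (2),
$$\Pr[\mathcal E_M\cap\mathcal E_{M'}]\le\mu^2e^{40B/q}\le Q\mu^2 .$$

Thus $\mathbb EN^2\le\mathbb EN+Q(\mathbb EN)^2\le2Q(\mathbb EN)^2$, and the Cauchy–Schwarz inequality gives $\Pr[N>0]\ge1/(2Q)$. A list of $2BKQ$ independent labelings fails for $A$ with probability at most $e^{-BK}$. There are only $2^{BK}$ sets $A$. □

**Observation 2.** *There is a list of $2BKQ^2$ subsets of $P$, called masks, with the following property. For all disjoint $T,T'\subseteq P$ with $|T|\le B$ and $|T'|\le D$, some mask contains $T$ and avoids $T'$.*

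*Proof.* Put each point into each mask independently with probability $1-1/q$. By (2), one mask works for $(T,T')$ with probability at least $4^{-B/q}q^{-D}\ge Q^{-2}$. All masks fail with probability at most $e^{-2BK}$, and there are at most $3^{BK}$ pairs. □

**Lemma 7.** *There are a set $X$ of size $4B^2K^3Q^4$ and subsets $X_p\subseteq X$, for $p\in P$, with the following property. For every $A\subseteq P$ there is a nonempty $R_A\subseteq X$ such that:*

1. *every open row has a point $p$ with $R_A\subseteq X_p$;*
2. *$R_A$ cannot be covered by $qD$ or fewer of the sets $X_p$ with $p\in A$.*

*Proof.* An element of $X$ is a tuple consisting of a labeling from Lemma 6, a mask from Observation 2, a vector $u\in\mathbb F_q^s$ and a vector $u'\in\mathbb F_q^D$. It belongs to $X_p$ if its mask contains $p$ and, under its labeling,
$$\langle u,a_p\rangle=\langle u',a'_p\rangle .$$

Given $A$, fix a labeling and a matrix $M$ that is good for $A$. Let $T$ consist of one selected point from each open row. Let $R_A$ consist of all elements that have this labeling, a mask containing $T$, and $u'=M^{\mathsf T}u$. Such an element lies in $X_p$ exactly when its mask contains $p$ and
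$$\langle u,\ a_p-Ma'_p\rangle=0. \tag{3}$$
Both conditions always hold for $p\in T$. This proves item 1.

Let $A'\subseteq A$ with $|A'|\le qD$. No point of $A'$ is selected, so each satisfies (3) for exactly a $1/q$ fraction of the vectors $u$. Hence, for some $u$, the set $T'$ of points of $A'$ satisfying (3) has size at most $D$. It is disjoint from $T$. Take a mask that contains $T$ and avoids $T'$. With this $u$, it gives an element of $R_A$ that lies in no $X_p$ with $p\in A'$. This proves item 2, and also shows that $R_A$ is nonempty. □

### 6.2 The Instance and the Adversary

Let $H$ be a positive integer with $HB\le qD$.

**Observation 3.** *There is a set $Z\subseteq[B]^H$ of size at most $2^HHB$ that meets every product $I_1\times\dots\times I_H$ with $I_l\subseteq[B]$ and $|I_l|\ge B/2$ for all $l$.*

Indeed, $2^HHB$ independent uniform vectors miss a given product with probability at most $e^{-HB}$, and there are at most $2^{HB}$ products.

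Take a complete binary tree with $H$ levels of internal nodes, numbered from 1 at the root, and $2^H$ leaves. The instance is formed as follows.

- **Elements.** Each internal node has $2HBK$ disjoint copies of $X$.
- **Subsets.** There is one subset for each triple consisting of a leaf, a vector $\zeta\in Z$ and a column $j\in[K]$. At the level-$l$ ancestor of its leaf, the subset *shows* the point $p=(\zeta_l,j)$, and it contains $X_p$ in every copy of $X$ at that node. It contains no elements of other nodes.
- **Costs.** Every subset has subset cost $HB$ and rating cost 1.

We delete the elements that lie in no subset. We also give each subset a private element that is never requested, so that the subsets are distinct and nonempty.

The adversary starts at the root. At the current node, let $A$ be the set of points shown there by the subsets that the algorithm has purchased so far. While $|A|<BK/4$, the adversary requests $R_A$ in an unused copy of $X$ at this node.

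Once $|A|\ge BK/4$, at least $BK/4$ purchased subsets have their leaves below the node. So one child has at least $BK/8$ of them below it, counting the child itself if it is a leaf. The adversary *abandons* this child and moves to the other.

Call a request *stalled* if $A$ does not grow while it is served. The adversary stops when it reaches a leaf, or as soon as $HBK$ requests have stalled. At each node, at most $BK/4$ requests do not stall. So there are at most $2HBK$ requests in total, and the copies suffice. No element is requested twice.

**Lemma 8.** *Every deterministic algorithm has competitive ratio at least $HB/24$ on this instance.*

*Proof.* By item 2 of Lemma 7, a stalled request has rating cost more than $qD\ge HB$. If $HBK$ requests stall, the algorithm therefore pays at least $H^2B^2K$.

Otherwise the adversary reaches a leaf. The $H$ abandoned subtrees are disjoint, so the algorithm has purchased at least $HBK/8$ subsets. In both cases it pays at least $H^2B^2K/8$.

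For the offline solution, let $I_l$ be the set of rows that were open at the last request on level $l$. If that level had no request, let $I_l=[B]$. At each request $|A|<BK/4$, so $|I_l|\ge B/2$. The set $A$ only grows at a node, so the rows in $I_l$ were open at every request on level $l$.

Choose $\zeta\in Z\cap(I_1\times\dots\times I_H)$, and a leaf at or below the adversary's final position. Purchase the $K$ subsets with this leaf and this $\zeta$. On level $l$ they show the whole row $\zeta_l$. By item 1 of Lemma 7, each request is contained in one of them. The offline cost is thus at most $K\cdot HB+2HBK=3HBK$. □

It remains to choose the parameters. Let $n$ be large and $\log^2n\le d\le n$, so that $d$ is large as well. Set
$$f=4\Big\lceil\frac{\log\log d}2\Big\rceil,\qquad H=\Big\lfloor\frac{\log d}{16}\Big\rfloor,\qquad s=\Big\lfloor\frac{\log d}{16f}\Big\rfloor,\qquad D=\Big\lfloor\frac{\log n}{8f}\Big\rfloor .$$
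Then $q\ge\log^2d$, which gives both $q\ge20s$ and $HB\le qD$. Moreover,
$$2^H\le d^{1/16},\qquad K\le d^{1/16},\qquad Q\le n^{1/8},\qquad B\le\log d\log n\le\sqrt d\,\log d .$$
The number of subsets is at most
$$4^HHBK\le d^{11/16}\log^2d\le d .$$
The number of elements, including the private ones, is at most
$$8\cdot2^HHB^3K^4Q^4+d^{11/16}\log^2d\le n^{13/16+o(1)}\le n .$$
Finally, $HB=HsDf/4=\Theta(\log^2d\log n/\log\log d)$. Lemma 8 gives the following theorem.

**Theorem 3.** *For all sufficiently large $n$ and all $d$ with $\log^2n\le d\le n$, there is an OSC-RS instance with at most $n$ elements, at most $d$ subsets and unrestricted request size on which every deterministic algorithm, whatever its running time, has competitive ratio*
$$\Omega\Big(\frac{\log^2d\,\log n}{\log\log d}\Big).$$
*All subset costs are equal, all rating costs are 1, and no element is requested twice.*

## 7 CONCLUDING THOUGHTS

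For randomized algorithms, ratings come at no asymptotic price: OSC-RS has the same $O(\log d\log\Delta)$ bound as OSC, even when elements return. For deterministic algorithms, ratings cost about one more logarithm when $\log^2n\le d\le n$. In particular, the $O(\log d\log n)$ theorem of (Markarian, 2022) cannot be derandomized in that range, although the corresponding bound for OSC can.

Three questions remain open. Theorems 2 and 3 differ by a factor $\log\log d$, and we do not know which is tight. We also do not know whether the deterministic ratio keeps growing like $\log^2d$ when $d$ is superpolynomial in $n$. Finally, our deterministic algorithm takes exponential time, and it would be interesting to obtain a deterministic polylogarithmic ratio in polynomial time for requests of arbitrary size.
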